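# Monosemanticity from Gradient Descent: Specialized Neurons Silence One Another in MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer perceptrons (MLPs) trained on clustered data have been observed to act as mixtures of experts, with individual neurons firing on a single cluster. Existing theory for this setting explains why weights align with a cluster, but neither why neurons fall silent elsewhere nor why training learns the target. We analyze gradient descent on the unregularized empirical squared loss of a two-layer network, with all parameters trained together from random hidden weights and positive readouts. We prove that every neuron first specializes while still firing on all clusters, and then becomes monosemantic. The second stage is caused by the interaction between neurons that early-time analyses discard. Randomly lowering the biases and refitting the readout then gives vanishing test error with polynomially many samples and steps. Rotationally invariant kernel methods need superpolynomially many samples, even when given the ground-truth global feature metric.

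## 1 Introduction

Most of the theory of feature learning concerns targets $g(U^\top x)$ that depend on a few directions of the input. Abedsoltan, Boix-Adserà, Kalogiannis and Belkin [1] recently exhibited a kind of feature learning that this model misses. Their inputs come from $K$ clusters, and on cluster $c$ the response is $g_c(\langle v_c,x\rangle)$. In their experiments, many neurons of a trained MLP are *specialized*: their weights lie near the span of one cluster's mean and predictive direction. Many are also *monosemantic*: they fire mainly on that cluster. The network thus routes its inputs without a router or cluster labels.

The theorems of [1] stop short of this behavior in two places. Their dynamical result concerns population gradient flow while the output is infinitesimal, and its limiting neurons put only a $\Theta(1/K)$ share of their activation energy on their own cluster. Their sample-complexity result concerns a global empirical risk minimizer. It rests on pairs of neurons that fire on every cluster and cancel. This leaves open whether gradient descent produces routing, and whether the statistical advantage survives efficient training.

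**Main contributions.** We answer both questions for finite samples and a growing number of clusters.

**(a) Gradient descent makes every neuron monosemantic.** We follow training until the network has removed a constant amount of risk. Each neuron's share of energy on its own cluster rises from $\Theta(1/K)$ to $1-o(1)$, after the neuron has already specialized. No sparsity penalty, normalization or weight decay is used (Theorem 1).

**(b) The trained neurons learn the target.** A random bias shift and a convex readout fit give vanishing test error and preserve monosemanticity. The superpolynomial separation of [1] therefore holds for a polynomial-time training procedure (Theorem 2).

### 1.1 Discussion

The mechanism is inhibition. The gradient of the squared loss attracts each neuron to the labels and repels it from the network's current output. With positive readouts that output is nonnegative, so the second force lowers the neuron's pre-activation on every cluster. On the neuron's own cluster the labels resist, and the weight along the cluster mean grows to compensate. On the other clusters the labels offer no resistance.

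The results have the following limits.

- The readouts start positive, and the biases use a larger step size. We make no claim for readouts of random sign, where neurons can cancel each other.
- Means and predictive directions are orthogonal, as in the theory of [1]. The links are generic, centered, and have information exponent at least three.
- The activation is exactly ReLU when $d\ge K^{40}$. For smaller $d$, down to $d=2K$, we round its corner at an inverse-polynomial scale. This prevents near-ties between clusters at the start of training.
- Vanishing error requires the final shift and refit. Our polynomial exponents are large and not optimized.

### 1.2 Prior Work

**Feature learning with many directions.** Oko et al. [2] learn sums of single-index functions by layer-wise training. They remove interactions by using the correlation loss, and need a sign condition on Hermite coefficients. Ren et al. [3] and Zhou et al. [4] treat interacting neurons for orthogonal multi-index targets. These models have no clusters, so there is nothing to route. Our first step, in which the largest initial overlap wins, follows [2, 3] and the information-exponent analysis of [5]. Randomizing biases before fitting the readout follows [2, 6].

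**Monosemanticity.** Földiák [7] obtained sparse codes from explicit lateral inhibition and adaptive thresholds. Jermyn et al. [8] link monosemanticity to negative biases empirically. Chen et al. [9] prove feature recovery for sparse autoencoders whose biases are set by a separate rule. Ahn et al. [10] show, in a reduced model with fixed features, that large steps make a bias negative through the network's mean output. Here the squared loss supplies the inhibition, and both the features and the routing are learned.

**Mixture-of-experts models.** Kawata et al. [11] give a training guarantee for a constant number of clusters, using an explicit router and four training phases. They also show that a plain network can miss a shared component whose sign varies across clusters. Our model, like that of [1], has no such component.

### 1.3 Paper Structure

Section 2 gives the definitions. Section 3 states the theorems and sketches their proofs. Appendix A contains the complete proofs.

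## 2 Preliminaries

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, $h_r$ for the normalized Hermite polynomials, and $\widehat g_r$ for the Hermite coefficients of $g$.

**Scores.** Following [1], a neuron with weight $w$ and activation $h$ has the following specialization and monosemanticity scores for cluster $J$:
$$
S=\frac{\|\operatorname{Proj}_{\operatorname{span}\{\mu_J,v_J\}}w\|}{\|w\|},\qquad
M=\frac{\mathbb E[h(x)^2\mid c=J]}{\sum_{r=1}^K\mathbb E[h(x)^2\mid c=r]}.
$$

**Links.** A link is a smooth function whose derivatives of all orders grow at most polynomially. Define
$$
\psi_g(\beta,\rho)=\mathbb E[g(Z)(U+\beta)_+],
$$
where $Z,U$ are standard Gaussians with correlation $\rho$. Call $g$ *regular* if the first three $\beta$-derivatives of $\psi_g$ have no common zero with $0<|\rho|\le1$.

Fix $k\ge3$, $\alpha\ne0$, and a finite family $\mathcal G$ of regular links of the form $\alpha h_k+(\text{higher Hermite terms})$. The polynomial $\alpha h_k$ is regular, and so is a generic bounded link of this form (Lemma 10). Put
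$$
p_0(\beta)=\alpha\,\varphi^{(k-2)}(\beta)/\sqrt{k!}.
$$
Fix $\beta_0$ with $p_0(\beta_0)\neq0$ if $k$ is odd, and $p_0(\beta_0)>0$ if $k$ is even. For $k=3$, any $\beta_0\ne0$ works. All constants may depend on $\mathcal G$ and $\beta_0$.

## 3 Theory

### 3.1 Gradient Descent Makes Every Neuron Specialized and Then Monosemantic

> **Data Setting 1 (Separated Gaussian mixture).** Let $d\ge2K$. The vectors $\mu_1,\dots,\mu_K,v_1,\dots,v_K\in\mathbb R^d$ are orthogonal, with $\|\mu_c\|=R$ and $\|v_c\|=1$. For links $g_c\in\mathcal G$ and independent label noise with $\sigma\le1$,
> $$c\sim\operatorname{Unif}([K]),\quad x=\mu_c+z,\quad z\sim\mathcal N(0,I_d),\quad y=g_c(\langle v_c,x\rangle)+\mathcal N(0,\sigma^2).$$
> The learner sees $n$ independent pairs $(x,y)$.

> **Training Setup 1 (Gradient descent on all parameters).** The network has width $m=NK$ and output
> $$f(x)=\sum_{j=1}^m a_j\phi(\langle w_j,x\rangle+b_j),\qquad \phi(u)=\mathbb E_{\xi\sim\mathcal N(0,1)}(u+\varepsilon_0\xi)_+ .$$
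> Run full-batch gradient descent on $\frac1{2n}\sum_i(f(x_i)-y_i)^2$. The step size is $\eta$ for $a_j,w_j$ and $\Lambda\eta$ for $b_j$, where $\Lambda=R^{3/2}$. The *training time* after $i$ steps is $\theta=N\eta i/K$.

> **Initialization 1 (Small hidden layer and unit readouts).** Let $\gamma=\min\{d^{-1/2},K^{-20}\}$, $\varepsilon=\gamma^{2k+2}$ and $\varepsilon_0=\varepsilon\sqrt{1-d\gamma^2}$. Set $a_j=1$. Independently, draw $w_j$ uniformly from the sphere of radius $\varepsilon\gamma\sqrt d$, and $b_j=\pm\varepsilon\beta_0$ with a fair sign.

When $d\ge K^{40}$ we have $\varepsilon_0=0$, so $\phi$ is ReLU.

**Theorem 1 (Neurons become monosemantic).** *There are constants $A,C,\theta_0>0$ with the following property. Suppose that*
$$
K\ge A,\qquad(\log d)^A\le R\le\sqrt K,\qquad R\le N\le K,\qquad n\ge d^A,\qquad \eta\le d^{-A}.
$$
*With probability at least $1-1/K$, there are labels $J_1,\dots,J_m\in[K]$, each value occurring between $N/2$ and $2N$ times, such that the following hold. Here $j$ is any neuron, its scores refer to cluster $J_j$, and the iterate is any one with $K^{-4}\le\theta\le\theta_0$.*

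1. *The neuron is specialized: $S_j\ge1-R^{-2}$.*
2. *It is polysemantic at first: $M_j\le C/K$ if $\theta\le K^{-3}$.*
3. *It becomes monosemantic:*
$$
1-M_j\le\frac{C\log^3d}{R^{3/2}\,\theta}.
$$
4. *The risk falls: $\mathbb E(f(x)-y)^2\le\mathbb Ey^2-\theta/C$ if $\theta\ge R^{-1/2}$.*

Thus, at the end of this interval, every neuron has $M_j\ge1-1/R$ and the risk has fallen by a constant. The separation $R$ may be polylogarithmic, although each cluster has radius $\sqrt d$.

**Proof sketch.** While the output is small, each neuron selects the cluster with which it has the largest initial overlap. Its threshold on that cluster then follows a local maximum of $\psi_g(\cdot,\rho)$. A heat-type equation for $\psi_g$ shows that this maximum persists as $\rho$ increases, and that the overlap keeps growing along it. Training the bias thus replaces sign conditions on the higher Hermite coefficients.

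As the weights grow, the neurons interact. We isolate a combination of bias and routing weight whose equation of motion contains no threshold force from the neuron's own cluster. It determines the neuron's threshold on all other clusters. Neurons assigned to different clusters are nearly independent, so the inhibition on this threshold is, up to a logarithm, a firing probability times one scalar common to the network. A barrier argument keeps this product small for all neurons at once. The common scalar is at least $\theta$, so the firing probabilities must fall. The full argument is in Appendix A.1.

### 3.2 The Trained Neurons Learn the Target, While Global Kernel Methods Do Not

> **Training Setup 2 (Bias shift and readout refit).** Stop gradient descent at the first iterate with $\theta\ge R^{-1/2}$. Let $s_j=(\|w_j\|^2+\varepsilon_0^2)^{1/2}$. Lower each $b_j$ by $s_jT_j$, with independent $T_j\sim\operatorname{Unif}[0,\sqrt{\log R}]$. On the same sample, minimize the loss over the readouts to accuracy $1/R$, subject to $\sum_j(a_js_j)^2\le(KR)^2$. Call the result $\widehat f_{\rm MLP}$.

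The refit is convex, so with $n=\lceil d^A\rceil$ and $\eta=d^{-A}$ the whole procedure takes polynomial time. Write $\operatorname{Err}(f)=\mathbb E(f(x)-g_c(\langle v_c,x\rangle))^2$.

**Theorem 2 (Monosemantic neurons enable efficient learning).**

*(a) Under the hypotheses of Theorem 1, with probability at least $1-2/K$,*
$$
\operatorname{Err}(\widehat f_{\rm MLP})\le R^{-1/5},
$$
*and every neuron of $\widehat f_{\rm MLP}$ has $S_j\ge1-R^{-2}$ and $M_j\ge1-R^{-1/2}$.*

*(b) Suppose that all clusters share a nonpolynomial link $g$. Take any bounded kernel that is unchanged when the same orthogonal transformation of $\operatorname{span}\{v_1,\dots,v_K\}$ is applied to both arguments. If $n=O(K^{A'})$ for a fixed $A'$, then every predictor $\widehat f$ in the span of the $n$ kernel sections at the training inputs satisfies*
$$
\liminf_{K\to\infty}\mathbb E\operatorname{Err}(\widehat f)\ge\sum_{r>A'}\widehat g_r^{\,2}>0 .
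$$

Part (b) is the lower bound of [1], adapted to noisy routing. It covers the Laplace kernel and its Recursive Feature Machine with the ground-truth average gradient outer product. With gradients taken within clusters as in [1], that matrix is a multiple of the projector onto $\operatorname{span}\{v_c\}$. For $d=\operatorname{poly}(K)$, including $d=2K$, the two parts give a superpolynomial separation.

**Proof sketch.** Each cluster receives neurons of both orientations, with kinks at nearly the same point. Lowering the biases spreads the kinks over the line and can only reduce firing elsewhere. Each cluster's neurons can then interpolate its link, while the other neurons contribute little. See Appendix A.2.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

We deduce the theorem from Lemmas 6, 8 and 9 and then prove the lemmas. Set
$$
L=\log d,\quad t=\theta/N,\quad Y=L^3/\Lambda,\quad \lambda=\Lambda/R^2,\quad \delta=\gamma^{k+1},\quad t_1=\gamma^{k+2}.
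$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants. We take $A$ so large that every power of $L$ below is negligible against every positive power of $R$ below.

For one neuron, dropping its index, define
$$
s=(\|w\|^2+\varepsilon_0^2)^{1/2},\quad \omega=w/s,\quad \rho_c=\langle\omega,v_c\rangle,\quad \Delta_c=\langle\omega,\mu_c\rangle,\quad \beta_c=b/s+\Delta_c .
$$
Let $U=\langle\omega,z\rangle+\varepsilon_0\xi/s$, with an independent $\xi$ for each use of a neuron. Then $U$ is standard Gaussian. On cluster $c$, the activation and its derivative are
$$
h=s\,\mathbb E_\xi(U+\beta_c)_+,\qquad \phi'=\mathbb E_\xi\mathbf 1\{U+\beta_c>0\}.
$$
Put $H(\beta)=\mathbb E(U+\beta)_+$. A neuron with label $J$ is a *resident* of cluster $J$. The subscript $\perp$ denotes projection orthogonal to $\mu_J$ and $v_J$.

**Proof of Theorem 1.** Lemma 6 supplies the labels. Since $Nt_1\le K^{-4}$, Lemma 8 applies throughout the stated range. It gives $\|w\|\asymp s\asymp t$ and $\|w_\perp\|\le R^{-5/4}t$. Hence $S\ge1-\|w_\perp\|^2/\|w\|^2\ge1-R^{-2}$.

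All $\beta_c$ are bounded above, so Jensen's inequality gives
$$
s^2H(\beta_c)^2\le\mathbb E[h^2\mid c]\le s^2\,\mathbb E(U+\beta_c)_+^2\lesssim s^2\Phi(\beta_c).
$$
By Lemma 8, $|\beta_J|\lesssim1$ and $\Phi(\beta_c)\lesssim Y/(K\theta)$ for $c\ne J$. This proves claim 3. For $\theta\le K^{-3}$ all $|\beta_c|$ are bounded, which proves claim 2.

Lemmas 3 and 8 give $\psi_{g_J}(\beta_J,\rho_J)\gtrsim1$ and $\sum_{c\ne J}|\psi_{g_c}(\beta_c,\rho_c)|\lesssim\|\omega_\perp\|^3$. Thus $\mathbb E[yf]\gtrsim mt/K=\theta$. On each cluster, the residents contribute $O(\theta)$ to $f$ in $L^2$. By Lemma 9, so do the other neurons when $\theta\ge R^{-1/2}$. Hence $\mathbb Ef^2\lesssim\theta^2$, and claim 4 follows for small $\theta_0$. ∎

#### A.1.1 The Correlation Landscape with a Trainable Bias

**Lemma 3 (Correlation profile).** *For $g\in\mathcal G$, we have $\psi=\psi_g=\rho^kp(\beta,\rho)$, where $p$ is smooth on $\mathbb R\times[-1,1]$ and $p(\cdot,0)=p_0$. The function $p$ and each of its derivatives tend to zero as $|\beta|\to\infty$, uniformly in $\rho$. Moreover $\psi(-\beta,-\rho)=\psi(\beta,\rho)$, and*
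$$
\rho\psi_\rho=\psi-\beta\psi_\beta-\psi_{\beta\beta}.\tag{1}
$$

*Proof.* Let $\mathcal T_\rho g(u)=\mathbb Eg(\rho u+\sqrt{1-\rho^2}\,\xi)$, so that $\psi=\mathbb E[\mathcal T_\rho g(U)(U+\beta)_+]$. Gaussian integration by parts gives $\partial_\rho\mathcal T_\rho g=u\mathcal T_\rho g'-\rho\mathcal T_\rho g''$. Hence $\mathcal T_\rho g(u)$ is smooth up to $|\rho|=1$, with derivatives of polynomial growth. Its Hermite coefficients are $\rho^r\widehat g_r$, so by Taylor's theorem the same holds for $\rho^{-k}\mathcal T_\rho g$.

This gives smoothness of $p$ and its decay as $\beta\to-\infty$. The symmetry follows from $u_+-(-u)_+=u$ and $\widehat g_0=\widehat g_1=0$, and gives the decay as $\beta\to+\infty$.

For $|\rho|<1$, integration by parts gives $\psi=\sum_{r\ge k}\widehat g_r\rho^r\varphi^{(r-2)}(\beta)/\sqrt{r!}$. Each term satisfies (1), because $\varphi^{(r)}+\beta\varphi^{(r-1)}+(r-1)\varphi^{(r-2)}=0$. Continuity extends (1) to $|\rho|=1$. ∎

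The next proof uses the fact that heat flow on the line creates no new extrema, known as causality in scale-space theory [12].

**Lemma 4 (The optimal threshold persists).** *Let $g$ be regular and $p_0(\beta^0)>0$. There are a smooth function $\beta_\star$ on $[0,1]$ with $\psi_\beta(\beta_\star(q),q)=0$, constants $r_0,\bar q>0$, and a compact interval $I$ containing $\beta^0$ and $\beta_\star([0,\bar q])$ in its interior, such that the following hold at $(\beta,q)$ for $0<q\le1$.*

*(a) If $|\beta-\beta_\star(q)|\le r_0$, then $\psi\gtrsim q^k$, $-\psi_{\beta\beta}\gtrsim q^k$ and $\psi_\rho+q\psi_{\beta\beta}\gtrsim q^{k-1}$.*

*(b) In case (a), and also if $\beta\in I$ and $q\le\bar q$,*
$$
\psi_\rho\gtrsim q^{k-1},\qquad(\beta_\star(q)-\beta)\,\psi_\beta\gtrsim q^k(\beta-\beta_\star(q))^2 .
$$

*Proof.* The zeros of consecutive Hermite polynomials are simple and interlace. So the component of $\{p_0>0\}$ containing $\beta^0$ has exactly one critical point $\beta_\star(0)$, a nondegenerate maximum. By the implicit function theorem it continues to a branch with $p_\beta=0$ and $p_{\beta\beta}<0$.

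Along the branch, (1) gives $\frac{d}{dq}\psi=(\psi-\psi_{\beta\beta})/q$. Thus $\psi$ is positive and increasing, and the branch stays bounded by Lemma 3.

Suppose the branch exists on $[0,q^*)$ and has a limit point $(\beta^*,q^*)$ at which $\psi_{\beta\beta}=0$. Regularity gives $\psi_{\beta\beta\beta}\ne0$ there. Differentiating (1) in $\beta$ gives $q^*\psi_{\beta\rho}=-\psi_{\beta\beta\beta}$ at that point. Hence, at nearby points with $q<q^*$,
$$
\psi_\beta(\beta,q)=\psi_{\beta\beta\beta}(\beta^*,q^*)\Big[\tfrac12(\beta-\beta^*)^2+\frac{q^*-q}{q^*}\Big](1+o(1))\ne0 .
$$
This contradicts $\psi_\beta=0$ on the branch. Every limit point is therefore nondegenerate, and the branch extends to $[0,1]$.

On the branch, $q(\psi_\rho+q\psi_{\beta\beta})=\psi-(1-q^2)\psi_{\beta\beta}\ge\psi$. Dividing by the stated powers of $q$ and using compactness proves (a), which implies (b) in that case.

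Finally, take $I$ inside the above component of $\{p_0>0\}$. The functions $\psi_\rho/q^{k-1}$ and $p_\beta/(\beta_\star(q)-\beta)$ extend continuously and are positive on $I\times\{0\}$. This proves the rest of (b). ∎

#### A.1.2 From Gradient Descent to Equations of Motion

For one neuron, write $\psi^c=\psi_{g_c}(\beta_c,\rho_c)$ and
$$
P_c=\mathbb E[f\phi'\mid c],\quad F=\sum_c\mathbb E[f\phi'z\mid c],\quad Q_c=\psi^c_\beta-P_c,\quad D=\sum_c\psi^c_{\beta\beta}.
$$
The terms $P_c$ and $F$ are the inhibition. Let $\mathcal D$ be the parameter set on which every neuron has $|a|\le\varepsilon^{-2}$, $\varepsilon/2\le s\le1$ and $|b|\le1$. Interpolate the iterates linearly in $t$.

**Lemma 5 (Equations of motion).** *With probability $1-o(1/K)$, the empirical and population losses differ by at most $\delta$ on $\mathcal D$, and the following hold for one-sided derivatives while the path is in $\mathcal D$ with all $a\in[\frac12,2]$:*
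$$
\begin{aligned}
\dot w/a&=\sum_c(\psi^c_\rho v_c+Q_c\mu_c)+D\omega-F+O(\delta),\\
\dot b/a&=\Lambda\sum_cQ_c+O(\delta),\\
\dot a&=\sum_c\big(s\psi^c-\mathbb E[fh\mid c]\big)+O(\delta).
\end{aligned}\tag{2}
$$

*Proof.* We have $\mathbb E[yh\mid c]=s\psi^c$. Its gradient in $w$ is
$$
\psi^c_\rho v_c+\psi^c_\beta\mu_c+(\psi^c-\beta_c\psi^c_\beta-\rho_c\psi^c_\rho)\,\omega,
$$
and the last coefficient equals $\psi^c_{\beta\beta}$ by (1). Its derivative in $b$ is $\psi^c_\beta$. So population gradient flow satisfies (2) without errors.

Conditionally on the variables $\xi$, the loss and its gradient are linear combinations of averages of $Z\mathbf 1_E(x)$, with coefficients of total expected size $\operatorname{poly}(d)$ on $\mathcal D$. Here $Z$ is a product of two of $1,y,x_1,\dots,x_d$, and $E$ is an intersection of at most two halfspaces. These sets have VC dimension $O(d)$. The maximal inequality for VC classes [13, Theorems 2.6.7 and 2.14.1] gives
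$$
\mathbb E\sup_E|(\mathbb E_n-\mathbb E)Z\mathbf 1_E|\lesssim\|Z\|_2\sqrt{d/n}.
$$
By Markov's inequality and a union bound over $Z$, all sampling errors on $\mathcal D$ are at most $\operatorname{poly}(d)/\sqrt n$ with the stated probability.

One step moves the parameters by at most $\eta\operatorname{poly}(d)$. Each variable $s(U+\beta_c)$ has density at most $2/\varepsilon$, so by Cauchy–Schwarz the population gradient is Hölder continuous on $\mathcal D$ with constant $\operatorname{poly}(d)$. For large $A$, both the sampling and the discretization errors in (2) are at most $\delta$. ∎

For a cluster $J$, define $B=b-\lambda\langle w,\mu_J\rangle$. Then (2) implies
$$
\tfrac1a\tfrac{d}{dt}(s\beta_c)=R^2Q_c+\Lambda\sum_rQ_r+D\Delta_c-\langle F,\mu_c\rangle+O(R\delta),\tag{3}
$$
$$
\dot B/a=\Lambda\sum_{c\ne J}Q_c-\lambda D\Delta_J+\lambda\langle F,\mu_J\rangle+O(R\delta).\tag{4}
$$
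The term $Q_J$ cancels in (4).

Below we assume a list of inequalities up to the first time one fails, and show that none can fail first. The inequalities also keep the path in $\mathcal D$.

#### A.1.3 Specialization Before the Neurons Interact

Let $\beta^0=\pm\beta_0$ be a neuron's initial value of $b/s$. Define its oriented overlaps by $o_c=|\rho_c|$ for even $k$, and by $o_c=\rho_c\operatorname{sign}p_0(\beta^0)$ for odd $k$. Its label $J$ maximizes $o_c$ at initialization. Let $\zeta$ be the initial sign of $\rho_J$, and put $q=\zeta\rho_J$ and $u=sq$.

When studying one neuron, we replace $(v_J,g_J)$ by $(\zeta v_J,g_J(\zeta\,\cdot))$. On the event in the next proof, Lemma 4 then applies and defines that neuron's $\beta_\star$.

**Lemma 6 (Every neuron specializes).** *With probability $1-o(1/K)$, each cluster has between $N/2$ and $2N$ residents, and at time $t_1$ every neuron satisfies*
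$$
a=1+o(1),\quad u\asymp s\asymp t_1,\quad\|w_\perp\|\lesssim K^{-9}t_1,\quad|B|\lesssim u,\quad|\beta_J-\beta_\star(1)|\lesssim R^{-2}.
$$

*Proof.* **Initialization.** The labels are independent and uniform, so Chernoff's bound gives the counts. With the stated probability, every neuron initially satisfies
$$
\max_c\{|\rho_c|,|\Delta_c|/R\}\le L\gamma,\qquad q_0:=o_J\ge\gamma,\qquad\max_{c\ne J}o_c\le(1-K^{-4})q_0 .
$$
To see this, write the initial direction as a normalized Gaussian vector. The first two conditions follow from Gaussian tail bounds. For the third, condition on the second largest oriented Gaussian coordinate being $X\in[1,L]$. The largest then has density at most $X+1$, so the failure probability is $O(L^2K^{-4})$. Take a union bound over the $m\le K^2$ neurons.

**The inhibition is negligible.** Assume that all neurons have $a\asymp1$, $s\lesssim t_1$ and $|\beta_c|\lesssim R$; the steps below maintain this up to time $t_1$. Then $f$ has $L^2$ norm $O(mRt_1)$ on each cluster. The terms involving $f$ in (2) are $O(K^5t_1)\le\delta$, and $a=1+o(1)$.

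Let a prime denote $(s/a)\,d/dt$, and take integrals in this clock. Put
$$
V=\sum_c(\psi_\rho^cv_c+\psi^c_\beta\mu_c)+O(\delta),\qquad G=(\log s)'=\langle\omega,V\rangle+D\|\omega\|^2 .
$$
Then $\omega'=V+(D-G)\omega$.

**Step 1: $q\le\sqrt\gamma$.** Assume that $q\ge\gamma/2$, $|\rho_c|\le2Lq$ and $|\beta_c-\beta^0|\le\sqrt\gamma$ for all $c$. Lemma 3 and (3) give
$$
|D|+|G|\lesssim K^2q^k,\qquad|\beta_c'|+|\Delta_c'|\lesssim K^3q^k,\qquad q'\gtrsim q^{k-1}.
$$
Hence $\int q^k\lesssim\gamma$. So $\beta_c-\beta^0$ and $\Delta_c$ stay $O(K^3\gamma)=o(\sqrt\gamma)$.

The variables $X_c=o_c\exp\int(G-D)$ equal $o_c(1+O(K^2\gamma))$. With $p_1=k|p_0(\beta_0)|$, they satisfy
$$
X_c'=(1+O(\sqrt\gamma))\,p_1X_c^{k-1}+O(\delta).
$$
Let $X_\pm'=(1\pm K^{-4}/4)p_1X_\pm^{k-1}$, with $X_-(0)=q_0$ and $X_+(0)=(1-K^{-4})q_0$. By comparison, $X_J\ge X_-$ and $X_c\le X_+$ for $c\ne J$.

Both $X_\pm^{2-k}$ are affine in the clock. The solution $X_-$ blows up at clock time $O(\gamma^{2-k})$, and at that time
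$$
X_+^{2-k}\ge q_0^{2-k}\Big[\frac1{1-K^{-4}}-\frac{1+K^{-4}/4}{1-K^{-4}/4}\Big]\ge\frac{q_0^{2-k}}{4K^4}.
$$
Until then, $X_+\le\min\{X_-,4K^4q_0\}$. For odd $k$ we also have $X_c'\ge-O(\delta)$, so $X_c\ge-L\gamma-O(\gamma^3)$. The assumptions therefore persist until $q=\sqrt\gamma$. At that point $\max_{c\ne J}|\rho_c|\lesssim K^4L\gamma=o(K^{-5}q)$.

**Step 2: $\sqrt\gamma\le q\le q_2$.** Here $q_2\le\bar q$ is a small constant. Let $\chi=B/s=\beta_J-(1+\lambda)\Delta_J$. Assume that
$$
\max_{c\ne J}|\rho_c|\le K^{-5}q,\qquad|\chi|\le|\beta_0|+1,\tag{5}
$$
and that $(\beta_J,q)$ lies in the region of Lemma 4(b). Then $|\Delta_J|\lesssim1$. The sums over $c\ne J$ of $|\psi^c_\beta|$, $|\psi^c_{\beta\beta}|$ and $|\rho_c\psi^c_\rho|$ are $O(K^{-14}q^k)$. Hence $|D|+|G|\lesssim q^k$, and (2)–(4) give
$$
\begin{aligned}
q'&=\psi^J_\rho+O(q^{k+1}),&\quad q\,(\rho_c/q)'&=\psi_\rho^c-(\rho_c/q)\psi^J_\rho+O(\delta),\\
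\beta_J'&=(R^2+\Lambda)\psi^J_\beta+O(q^k),&\chi'&=-G\chi+O(\lambda q^k).
\end{aligned}\tag{6}
$$
Under the same assumptions, (6) holds for every $q\in[\sqrt\gamma,1]$.

Since $|\psi^c_\rho|\lesssim K^{-10}q^{k-1}$ and $\psi^J_\rho\gtrsim q^{k-1}$, the first bound in (5) persists. For $q\le q_2$ we have $q'\asymp q^{k-1}$, so $\int q^k\lesssim q_2^2$. Thus $\chi$ and $\log s$ change by at most $1/2$ if $q_2$ is small. By Lemma 4(b), $\beta_J'$ points inward at the ends of $I$.

The deviation $E=|\beta_J-\beta_\star(q)|$ satisfies
$$
E'\le-\Omega(R^2q^k)E+O(q^{k-1}).\tag{7}
$$
Passing from $q_2/2$ to $q_2$ takes clock time $\Omega(1)$, so $E\lesssim R^{-2}$ when $q=q_2$. Since $s\asymp\varepsilon$ so far, this happens at a time $t\lesssim\varepsilon\gamma^{2-k}=o(t_1)$.

**Step 3: $q\ge q_2$.** At $q=q_2$ we have $q'>0$, so $q$ stays above $q_2$. Inequality (7) keeps $E\lesssim R^{-2}$, and the first bound in (5) persists as before. By Lemma 4(a) and (1),
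$$
G\ge q\psi^J_\rho+\psi^J_{\beta\beta}-o(1)=\psi^J-o(1)\gtrsim1 .
$$
So the second bound in (5) persists as well.

Lemma 4(a) also gives $\dot u=a(\psi_\rho^J+qD)+O(\delta)\asymp1$ and $D<0$. By (2), $\frac d{dt}\|w_\perp\|\le O(K^{-9})$. Integrate up to $t_1$. Then $1-q^2=\Delta_J^2/R^2+(\|w_\perp\|^2+\varepsilon_0^2)/s^2\lesssim R^{-2}$, and the claims follow. ∎

If the inhibition is deleted from (2), Step 3 continues indefinitely and all $\beta_c$ remain bounded. Independent neurons would therefore keep $M\asymp1/K$.

#### A.1.4 Mutual Inhibition Silences the Other Clusters

**Lemma 7 (Gaussian estimates).** *Let $U,U'$ be jointly Gaussian and standard, and let $-L-1\le\beta,\beta'\le O(1)$.*

*(a) At $\beta$, both $\varphi/\Phi$ and $\Phi/H$ lie between $\Omega(1)$ and $O(L)$. Also $\mathbb E(U+\beta)_+^2\lesssim\Phi(\beta)$.*

*(b) If $|\mathbb EUU'|\le L^{-2}$, then*
$$
\mathbb E[(U'+\beta')_+\mathbf 1\{U+\beta>0\}]\asymp H(\beta')\Phi(\beta),\qquad
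\mathbb E[(U'+\beta')_+(U+\beta)_+]\asymp H(\beta')H(\beta).
$$

*(c) If $X\ge0$ and $\|X\|_2\le\operatorname{poly}(d)$, then $\mathbb E[X|U|]\le3L\,\mathbb EX+e^{-2L^2}$.*

*Proof.* Part (a) follows from $\mathbb E[(U+\beta)^i\mathbf 1\{U+\beta>0\}]\asymp\varphi(\beta)/(1+|\beta|)^{i+1}$ for $i=0,1,2$.

For (b), the joint density is within constant factors of the product density on $[-3L,3L]^2$. Under either law, the complement contributes at most $e^{-4L^2}$. Both right-hand sides exceed $e^{-2L^2}$.

For (c), split at $|U|=3L$ and apply Cauchy–Schwarz. ∎

For each neuron put $\widehat\beta=B/u$. The scalar common to the network is
$$
\kappa=t\Big(N+\sum_{i=1}^mH(\widehat\beta_i)\Big)\ge\theta .
$$

**Lemma 8 (Inhibition barrier).** *On the events of Lemmas 5 and 6, there are constants $C_1,C_2,C_3,\theta_0$ such that, for $t_1\le t\le\theta_0/N$, every neuron satisfies*

1. $\frac12\le a\le2$ and $t/C_1\le u\le C_1t$;
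2. $\|w_\perp\|\le R^{-5/4}t$;
3. $|\beta_J-\beta_\star(1)|\le C_3(\theta+1/R)$;
4. $-L\le\widehat\beta\le C_2$;
5. $K\kappa\,\Phi(\widehat\beta)\le Y$.

*Moreover, $1-q^2\lesssim L^2/R^2$, the point $(\beta_J,q)$ lies in the region of Lemma 4(a), and $\beta_c\le C_2+1$ and $\Phi(\beta_c)\lesssim Y/(K\theta)$ for $c\ne J$. If $\theta\le K^{-3}$, then all $|\beta_c|\lesssim1$.*

*Proof.* We choose $C_1,C_2$ first, then $C_3$, then $\theta_0$. Implicit constants do not depend on $C_3$ or $\theta_0$. By Lemma 6, conditions 1–5 hold strictly at $t_1$. Assume that they hold for all neurons up to time $t$.

**Geometry.** The identity $q\widehat\beta=\beta_J-(1+\lambda)\Delta_J$ gives $|\Delta_J|\lesssim L$. Hence $1-q^2\lesssim L^2/R^2$, $s\asymp t$ and $\|\omega_\perp\|\lesssim R^{-5/4}$. Lemma 4(a) applies at $(\beta_J,q)$ once $C_3\theta_0<r_0/2$.

For $c\ne J$ we have $|\Delta_c|\lesssim R^{-1/4}$, so
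$$
|\beta_c-\widehat\beta|=|(q-1)\widehat\beta+\lambda\Delta_J+\Delta_c|\le1/L .
$$
By Lemma 7(a), $\Phi(\beta_c)\asymp\Phi(\widehat\beta)\le Y/(K\theta)$ and $H(\beta_c)\asymp H(\widehat\beta)$. By Lemma 3, the labels on other clusters exert little force:
$$
\sum_{c\ne J}\big(|\psi^c|+|\psi^c_\beta|+|\psi^c_{\beta\beta}|\big)\lesssim R^{-15/4},\qquad\Big\|\sum_{c\ne J}\psi^c_\rho v_c\Big\|\lesssim R^{-5/2}.\tag{8}
$$

**Inhibition on other clusters.** Fix $c\ne J$ and expand
$$
P_c=\sum_ia_is_i\,\mathbb E[(U_i+\beta_{i,c})_+\mathbf 1\{U+\beta_c>0\}].
$$
Every term is nonnegative. If $J_i\ne J$, then $|\langle\omega_i,\omega\rangle|\lesssim R^{-5/4}$, so by Lemma 7(b) the term is comparable to $tH(\beta_{i,c})\Phi(\widehat\beta)$. There are three groups of terms.

- The residents of $c$ together contribute $\asymp tN\Phi(\widehat\beta)$.
- Each $i$ with $J_i\notin\{J,c\}$ contributes $\asymp tH(\widehat\beta_i)\Phi(\widehat\beta)$.
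- The residents of $J$ together contribute $O(LtN\Phi(\widehat\beta))$, by Lemma 7(c).

The residents of $J$ and $c$ account for only $O(N)$ of the sum defining $\kappa$. Therefore
$$
\kappa\,\Phi(\widehat\beta)\lesssim P_c\lesssim L\kappa\,\Phi(\widehat\beta)\le LY/K\qquad(c\ne J).\tag{9}
$$

**Inhibition on the own cluster.** On cluster $J$, the mean output of the nonresidents is $\lesssim t\sum_i\Phi(\widehat\beta_i)\le Y$. Hence
$$
0\le P_J\lesssim\theta+Y.\tag{10}
$$
For a resident $i$ of $J$, Gaussian integration by parts gives
$$
\begin{aligned}
\mathbb E[(U_i+\beta_{i,J})_+\mathbf 1\{U+\beta_J>0\}z]
={}&\mathbb P(U_i>-\beta_{i,J},\,U>-\beta_J)\,\omega_i\\
&+\varphi(\beta_J)\,\mathbb E[(U_i+\beta_{i,J})_+\mid U=-\beta_J]\,\omega ,
\end{aligned}
$$
and both coefficients are bounded. The remaining terms of $F$ have total norm $O(L^2Y)$. This follows from (9), the bound on the nonresidents, and Lemma 7(c) applied in each direction. Thus
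$$
\|F\|\lesssim\theta+L^2Y,\qquad\|F_\perp\|\lesssim\theta R^{-5/4}+L^2Y,\qquad|\langle F,\mu_J\rangle|\lesssim L.\tag{11}
$$

We now show that no condition can fail first.

**Condition 1.** By (8)–(10) and Lemma 7(c), $|\dot a|\lesssim Lt+\delta$, so $a=1+o(1)$. Also
$$
\dot u=a(\psi^J_\rho+q\psi^J_{\beta\beta})+O(\theta)+o(1).
$$
For small $\theta_0$, Lemma 4(a) puts this between positive constants that do not depend on $C_1$. This suffices if $C_1$ is large.

**Condition 2.** By (9) and $R\le\sqrt K$, we have $\|\sum_{c\ne J}P_c\mu_c\|\lesssim LY$. At equality in condition 2, $\|\omega_\perp\|\asymp R^{-5/4}$. Then (2), (8) and (11) give
$$
\tfrac1a\tfrac d{dt}\|w_\perp\|\le D\|\omega_\perp\|+O\big(\theta R^{-5/4}+L^5R^{-3/2}\big).
$$
Since $-D\gtrsim1$, this is negative for small $\theta_0$.

**Condition 3.** The same bounds give $|\dot s|=|\langle\omega,\dot w\rangle|\lesssim L$. Hence (3) becomes
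$$
s\dot\beta_J=a(R^2+\Lambda)(\psi^J_\beta-P_J)+O(L^4).
$$
At equality in condition 3, Lemma 4(b) shows that $\psi^J_\beta$ points inward and has size $\gtrsim C_3(\theta+1/R)$. For large $C_3$ it dominates both (10) and the error term.

**Condition 4.** By (4), (8) and (11),
$$
u\,\frac{d\widehat\beta}{dt}=-a\Lambda\sum_{c\ne J}P_c-\widehat\beta\,\dot u+o(1).\tag{12}
$$
This is negative at $\widehat\beta=C_2\ge1$. At $\widehat\beta=-L$, the first term is $o(1)$ by (9), since $\Phi(-L)$ is smaller than every power of $1/d$. So (12) is positive there.

**Condition 5.** By (9) and (12), every neuron satisfies
$$
t\,\frac{d\widehat\beta}{dt}\le O(L)-\Omega\big(\Lambda K\kappa\,\Phi(\widehat\beta)\big).
$$
Dropping the negative term and using $H'/H\lesssim L$ gives $t\frac d{dt}\log\kappa\le O(L^2)$. For a neuron at equality in condition 5, the negative term has size $\Omega(\Lambda Y)=\Omega(L^3)$. Since $\varphi/\Phi\gtrsim1$,
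$$
t\,\frac d{dt}\log\big(\kappa\,\Phi(\widehat\beta)\big)\le O(L^2)-\Omega(L^3)<0 .
$$

All five conditions therefore persist. Finally, $\kappa\lesssim K\theta$. For $\theta\le K^{-3}$, the first term of (12) is then $O(\Lambda LK^2\theta)=o(1)$. So $|\widehat\beta|$ stays bounded, and hence so does every $|\beta_c|$. ∎

**Lemma 9 (Leakage between clusters).** *In the setting of Lemma 8, suppose $\theta\ge Y$, and lower the biases by arbitrary nonnegative amounts. Let $\bar h_j$ be the resulting activation of neuron $j$ divided by $s_j$. If $\sum_{j:J_j=r}|\alpha_j|\le W$ for every cluster $r$, then for every $c$,*
$$
\mathbb E\Big[\Big(\sum_{j:J_j\ne c}\alpha_j\bar h_j\Big)^2\,\Big|\,c\Big]\lesssim W^2Y/\theta .
$$

*Proof.* Put $\pi=Y/(K\theta)$. Lowering the biases can only decrease $\mathbb E[\bar h_i\bar h_j\mid c]$. If $J_i\ne J_j$, this expectation is $O(\pi^2)$ by Lemma 7(a,b). If $J_i=J_j$, it is $O(\pi)$ by Cauchy–Schwarz and Lemma 7(a). The total is $O(W^2(K^2\pi^2+K\pi))$, and $K\pi\le1$. ∎

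### A.2 Proof of Theorem 2

#### A.2.1 The MLP Upper Bound

**Scores.** The weights do not change, so neither does $S_j$. By Prékopa's theorem that marginals of log-concave functions are log-concave [14], both $\phi$ and $\mathcal E(b)=\mathbb E\phi(\langle w,z\rangle+b)^2$ are log-concave.

At the stopping time, Lemma 8 gives $\beta_c<\beta_J$ for $c\ne J$. A common downward shift therefore cannot increase $\mathcal E(s\beta_c)/\mathcal E(s\beta_J)$. So $M_j$ does not decrease, and Theorem 1 gives $1-M_j\le CL^3/R\le R^{-1/2}$.

**Available features.** Fix a cluster $c$. Its residents have types $(\beta^0,\zeta)$. Choose a type with $\zeta^kp_0(\beta^0)>0$, together with its mirror $(-\beta^0,-\zeta)$. A neuron has label $c$ and a given one of these types with probability $\Omega(1/K)$. By the symmetry in Lemma 3, the two types have opposite values of $\beta_\star(1)$.

Let $\tau=\zeta\langle v_c,z\rangle+\beta_\star(1)$, with $\beta_\star$ that of the first type. By Lemma 8, on cluster $c$ the shifted features $\bar h_j$ of the two types are within $O(R^{-1/2})$ in $L^2$ of
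$$
(\tau-T_j)_+\qquad\text{and}\qquad(-\tau-T_j)_+ ,
$$
respectively.

Let $T=\sqrt{\log R}$ and $\ell=R^{-1/4}$. For a given cluster and type, an interval $[2i\ell,(2i+1)\ell]\subset[0,T]$ contains no $T_j$ with probability $e^{-\Omega(N\ell/T)}$. So with probability $1-o(1/K)$, all such intervals are occupied for all clusters and both types. Choose one node $T_j$ in each. Consecutive nodes are between $\ell$ and $3\ell$ apart.

**Interpolation.** Regard the target on cluster $c$ as a function of $\tau$. On $\tau\ge0$, take the continuous piecewise linear function that vanishes up to the first node and from the last node on, and equals the target at the other nodes.

This function is a combination of the $(\tau-T_j)_+$, with its changes of slope as coefficients. Four of these are $O(T^{O(1)}/\ell)$, and the others are $O(T^{O(1)}\ell)$. Treat $\tau\le0$ in the same way with the mirror type. The coefficients have total absolute value $W\lesssim T^{O(1)}R^{1/4}$.

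The squared Gaussian error of the interpolant is at most $T^{O(1)}\ell$ near zero, $T^{O(1)}\ell^4$ between interior nodes, and $R^{-1/2+o(1)}$ in the tails.

Use these coefficients on the actual features $\bar h_j$, for all clusters, and call the resulting network $f^\circ$. It satisfies the constraint because $KW\le KR$. Adding the feature error and the leakage from Lemma 9 gives
$$
\operatorname{Err}(f^\circ)\lesssim T^{O(1)}R^{-1/4}+W^2/R+W^2L^3/R=o(R^{-1/5}).
$$
All feasible networks lie in $\mathcal D$, and the population loss equals $(\operatorname{Err}+\sigma^2)/2$. Lemma 5 therefore gives
$$
\operatorname{Err}(\widehat f_{\rm MLP})\le\operatorname{Err}(f^\circ)+O(\delta+1/R)\le R^{-1/5}.\qquad∎
$$

#### A.2.2 The Kernel Lower Bound

We use two facts from [1, Appendix B.2].

- The traceless degree-$r$ Gaussian chaos $\mathcal V_r$ on $\mathbb R^K$ has dimension $\Theta(K^r)$. For a unit vector $v$, it carries a $1-o(1)$ share of the squared norm of $h_r(\langle v,\cdot\rangle)$.
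- A random subspace of $\mathcal V_r$ with $O(K)$-invariant law and dimension at most $n$ captures, in expectation, at most an $n/\dim\mathcal V_r$ share of the squared norm of any fixed vector.

Condition on the test cluster and on the component of the test input orthogonal to $\operatorname{span}\{v_c\}$. The kernel sections become functions of a standard Gaussian vector in $\mathbb R^K$. Both the kernel and the law of the training inputs are invariant under $O(K)$. So the projection of the span of the sections onto $\mathcal V_r$ has invariant law and dimension at most $n$.

This subspace contains the projection of $\widehat f$. For each fixed $r>A'$, the expected error in $\mathcal V_r$ is therefore at least $(1-o(1))\widehat g_r^{\,2}$, uniformly in the conditioning. The spaces $\mathcal V_r$ are orthogonal. Summing over finitely many $r$ and then enlarging that set proves the bound. It is positive because $g$ is not a polynomial. ∎

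### A.3 Regular Links Are Generic

**Lemma 10.** *The link $\alpha h_k$ is regular. Let $\mathcal X$ be the space of bounded smooth functions with all derivatives bounded and $(\widehat g_0,\dots,\widehat g_k)=(0,\dots,0,\alpha)$, with the topology of uniform convergence of each derivative. The regular links form a dense $G_\delta$ subset of $\mathcal X$.*

*Proof.* For $\alpha h_k$, the function $\psi_\beta$ is a multiple of $\rho^k\varphi^{(k-1)}(\beta)$, whose zeros in $\beta$ are simple.

Fix $(\beta,\rho)$ with $\rho\ne0$. We claim that the three functionals $g\mapsto\psi_\beta,\psi_{\beta\beta},\psi_{\beta\beta\beta}$, together with $\widehat g_0,\dots,\widehat g_k$, are linearly independent on $C_c^\infty$.

For $|\rho|<1$, the first three integrate $g(u)\varphi(u)$ against nonzero multiples of $\Phi,\varphi,\varphi'$ evaluated at $(\beta+\rho u)/\sqrt{1-\rho^2}$. Any combination of these tends to zero at one end of the line, so it is a polynomial only if it is trivial. For $|\rho|=1$, they become a step function, a point mass and its derivative, and the same conclusion holds. This proves the claim. In particular, $\mathcal X$ is nonempty.

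Now fix a compact set of pairs $(\beta,\rho)$ with $\rho\ne0$. By the claim and compactness, there is a finite-dimensional space $\mathcal W\subset C_c^\infty$, with vanishing Hermite coefficients up to order $k$, that the three functionals map onto $\mathbb R^3$ at every point of a neighborhood of this set.

For $g\in\mathcal X$, consider the triples $(\beta,\rho,e)$ with $e\in\mathcal W$ at which all three functionals vanish on $g+e$. They lie in a manifold of dimension $\dim\mathcal W-1$, whose projection to $\mathcal W$ has measure zero. So the links with no common zero on the compact set are dense in $\mathcal X$. They also form an open set. Baire's theorem, applied along a countable exhaustion by compact sets, completes the proof. ∎
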